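\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,paralist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\C{\mathbb{C}}
\def\T{\mathbb{T}}
\def\SO{\mathsf{SO}}
\def\eps{\varepsilon}
\def\be{\mathbf{e}}
\def\ba{\mathbf{a}}
\def\bv{\mathbf{v}}
\def\defeq{\mathrel{\mathop:}=}
\def\mean#1{\left\langle #1\right\rangle}
\DeclareMathOperator{\Var}{Var}

\title[Shortest Wheel Loops of a Spherical Rolling Robot]{Shortest Wheel Loops of a Spherical Rolling Robot\\ and the Continued Fraction of its Inertia Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
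We ask how long a loop of the wheel angles must be in order to give a Sphero-type robot a prescribed translation and rotation, in Ohsawa's kinematic model.
The translation and the rotation each impose a lower bound.
We show that the larger of the two becomes exact for all targets as the track width tends to zero if and only if the ratio of the moments of inertia, which is held fixed, is irrational.
In that case we determine the worst-case excess, up to constant factors, from a continued fraction.
It is of the order of the square root of the track width precisely for badly approximable ratios, and it always determines the irrationality exponent of the ratio.
For almost every target at which the two lower bounds agree, we find an exact asymptotic formula for the excess.
\end{abstract}

\maketitle

\section{Introduction}
\subsection{The Cost of a Holonomy}
The \textit{Sphericle}~\cite{Bicchi} and the toy \textit{Sphero} are spherical shells driven from the inside by a two-wheeled unit.
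In the model of Ohsawa~\cite{Ohsawa}, the vertical angular momentum vanishes, so the shell spins backward whenever the unit turns.
The rate of this spin is set by the ratio $J/I_{\rm s}$ of the moments of inertia of the unit and the shell.
Ohsawa computes the translation and rotation, or \textit{holonomy}, produced by certain loops of the wheel angles.
He also integrates an optimal control problem in which the rotation is left free.

Suppose that both are prescribed.
\textit{Can the robot perform the translation and the rotation for the price of the more expensive one, and if not, how much more does it pay?}
This is an isoholonomic problem in the sense of Montgomery~\cite{Montgomery}.
For a ball that rolls without spinning, the track on the floor determines the rotation, and the competition between the two tasks leads to Euler's elastica~\cite{Jurdjevic}.
The robot has another option.
By turning its unit through many half turns, it can spin the shell and then continue along the same line.
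How well this works is a question about the multiples of $J/I_{\rm s}$ modulo $2$.

\subsection{Main Results and Outline}
Let $\eps$ be the half track width divided by the depth of the wheel contacts below the center.
We fix $J/I_{\rm s}>0$ and let $\eps\to0$.
In Section~\ref{sec:model} we normalize the length used in \cite{Ohsawa} and define the \textit{excess} $\Delta_\eps(g)\ge0$ of a holonomy $g$.
It is the least length of a loop producing $g$ minus the larger of the two lower bounds.
We call $g$ \textit{balanced} if these bounds agree.

Suppose that $J/I_{\rm s}$ is irrational.
Let $1=Q_0<Q_1<\cdots$ be the denominators of the continued fraction convergents of $\xi\defeq J/(2(I_{\rm s}+J))$, and set
\begin{equation}\label{eq:M}
 M(\eps)\defeq\min_{j\ge1}\bigl(\eps\,Q_{j-1}Q_j+Q_j^{-2}\bigr).
\end{equation}
In Section~\ref{sec:uniform} we prove that $\Delta_\eps(g)=O(M(\eps))$ uniformly in $g$, and that each unbalanced holonomy has the smaller excess $O(\eps)$ (Theorem~\ref{thm:uniform}).

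Section~\ref{sec:exact} contains the main result (Theorem~\ref{thm:exact}).
It concerns balanced holonomies that satisfy a regularity condition, which holds for almost every rotation.
For these we find $\Delta_\eps(g)$ up to a factor $1+o(1)$, for every irrational ratio, as an explicit extremum over a planar lattice.
The answer has the order of $M(\eps)$, so the uniform bound is sharp.
For a rational ratio, the excess of these holonomies does not tend to zero.

Section~\ref{sec:arithmetic} draws the arithmetic consequences (Theorem~\ref{thm:arithmetic}).
In particular, if $J/I_{\rm s}$ has irrationality exponent $\iota\in[2,\infty]$, then the worst-case excess $\Delta_\eps\defeq\sup_g\Delta_\eps(g)$ satisfies
\begin{equation}\label{eq:exponents}
 \liminf_{\eps\to0}\frac{\log\Delta_\eps}{\log\eps}=\frac{2}{\iota+2},
 \qquad
 \limsup_{\eps\to0}\frac{\log\Delta_\eps}{\log\eps}=\frac{2\iota-2}{3\iota-2}.
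\end{equation}

The qualitative mechanism has precedents in quantum control.
Khaneja, Brockett, and Glaser~\cite{KBG} eliminate a cost-free control by passing to the orbit of directions that it generates.
Irrational windings of a torus are an established way of decoupling subsystems; see, e.g., \cite{CMSB,PS}.
For limits of minimum times under averaging, see \cite{BP}.
Our subject is the exact cost of such a decoupling, which to our knowledge has not been studied for a rolling system.

\section{Robot Kinematics and Shortest Loops}\label{sec:model}
\subsection{Kinematic Model}
Let $r$ and $\rho$ be the radii of the shell and the wheels, $2w$ the track width, and $h$ the depth of the wheel contacts.
The wheel angles $\varphi_1,\varphi_2$ are real numbers; that is, we work in the covering space of the shape space.
Set
\[
 s\defeq\frac{\rho(\varphi_1+\varphi_2)}{2h},\quad
 \beta\defeq\frac{\rho(\varphi_1-\varphi_2)}{2w},\quad
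 \eps\defeq\frac wh,\quad
 \mu\defeq\frac{I_{\rm s}}{I_{\rm s}+J}=1-2\xi\in(0,1).
\]
We write $\be(\beta)\defeq(\cos\beta,\sin\beta,0)$, $\be_3\defeq(0,0,1)$, and $\hat{\ba}\mathbf b\defeq\ba\times\mathbf b$.
The equations of \cite[Section~3.1]{Ohsawa} for the orientation $R\in\SO(3)$ and the center $\mathbf x\in\R^2$ read
\[
 \dot RR^{-1}=-\dot s\,\hat\be(\mu\beta)-(1-\mu)\dot\beta\,\hat\be_3,
 \qquad
 \dot{\mathbf x}=r\dot s\,(-\sin\mu\beta,\cos\mu\beta).
\]
In terms of $W\defeq R^{-1}\exp(-(1-\mu)\beta\hat\be_3)$ and $z\defeq(x_2-ix_1)/r$, they become
\begin{equation}\label{eq:system}
 \dot W=\dot s\,W\hat\be(\beta),\qquad \dot z=\dot s\,e^{i\mu\beta}.
\end{equation}
The sub-Riemannian length $\int\|\dot\varphi\|\,dt$ of \cite[Section~6.1]{Ohsawa} is $\sqrt2h/\rho$ times
\begin{equation}\label{eq:length}
 \int\sqrt{\dot s^2+\eps^2\dot\beta^2}\,dt.
\end{equation}

A \textit{loop} is a closed Lipschitz curve $(s,\beta)$ based at the origin.
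Its holonomy is the final value $g=(W,z)\in\SO(3)\times\C$ of the solution of \eqref{eq:system} starting at $(I,0)$; note that $W=R^{-1}$ at the end of a loop.
Holonomies compose by $(W,z)(W',z')=(WW',z+z')$.
Let $\ell_\eps(g)$ be the infimum of \eqref{eq:length} over the loops with holonomy $g$.
We call a motion with constant $\beta$ a \textit{drive}, and one with constant $s$ a \textit{turn}.

\subsection{Two Lower Bounds}
Give $\SO(3)$ the contact sub-Riemannian structure whose unit horizontal vectors are $X_b(W)\defeq W\hat\be(b)$, $b\in\R$.
Let $d(W)$ be the distance from $I$.
By \eqref{eq:system}, every loop with holonomy $g$ has $\int|\dot s|\,dt\ge m(g)\defeq\max\{d(W),|z|\}$.
The excess is
\[
 \Delta_\eps(g)\defeq\ell_\eps(g)-m(g)\ge0 .
\]
It is nondecreasing in $\eps$.

We recall the following from Boscain and Rossi~\cite{BR}.
The unit speed geodesics from $I$ are
\begin{equation}\label{eq:geodesic}
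 W_*(t)=\exp(t\hat\ba)\exp(-t\kappa\hat\be_3),\qquad \ba\defeq\be(b_0)+\kappa\be_3 .
\end{equation}
They satisfy $\dot W_*=X_{b_*(t)}(W_*)$ with $b_*(t)\defeq b_0+\kappa t$.
A minimizer of length $L$ has $L\sqrt{1+\kappa^2}\le2\pi$.
The cut locus is the union of a surface and a curve.

\begin{definition}
A holonomy $(W,z)$ is \textit{balanced} if $|z|=d(W)$.
It is \textit{regular} if $W\ne I$ and a minimizer from $I$ to $W$ has $\kappa\ne0$ and remains minimizing slightly beyond $W$.
\end{definition}

Regularity excludes only the cut locus and the surface swept out by the geodesics with $\kappa=0$.
It therefore holds for almost every $W$.

\subsection{Lattice of Half Turns}
Consider the lattice of covolume $2\pi$
\[
 \Lambda\defeq\{(q,\,2\pi(q\xi+p)) \mid q,p\in\Z\}.
\]
We call the second coordinate the \textit{height}, and write $\Lambda_+$ for the set of vectors of positive height.
If $(n,Y)\in\Lambda$ and $\beta=b+\pi n$, then
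\begin{equation}\label{eq:half-turn}
 (-1)^n\be(\beta)=\be(b),\qquad (-1)^ne^{i\mu\beta}=e^{i(\mu b-Y)}.
\end{equation}
Thus $n$ half turns, followed by a reversal of the drive if $n$ is odd, preserve the velocity of $W$ and rotate that of $z$ by $-Y$.
They cost $\pi\eps|n|$.

Following a geodesic with $\kappa\neq0$ while keeping $\dot z$ nearly constant requires repeated corrections of this kind.
With a step $(q,\eta)\in\Lambda_+$, one needs about $1/\eta$ corrections and loses about $\eta^2$ through misalignment.
This suggests the quantity
\[
 D=D(\eps)\defeq\min_{(q,\eta)\in\Lambda_+}\Bigl(\frac{\eps|q|}{\eta}+\eta^2\Bigr).
\]
The minimum exists because the sublevel sets are finite.
We will often use that $|q|\to\infty$ when $\eta\to0$ in $\Lambda_+$.
All asymptotic notation refers to $\eps\to0$, and $A\asymp B$ means that $A=O(B)$ and $B=O(A)$.

\begin{lemma}\label{lem:lattice}
Let $\xi$ be irrational.
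Then $D\asymp M$ and $D\to0$.
Moreover, $\Lambda$ has a basis $(q',\eta')$, $(q'',\eta'')$, depending on $\eps$, such that
\[
 0<\eta''<\eta'\le\sqrt D,\qquad \eps|q'|/\eta'\le D,\qquad \eps(1+|q'|+|q''|)=o(D).
\]
One of these vectors, denoted by $(q^\circ,\eta^\circ)$, has odd first coordinate.
For each $y\in\R$ there is $(n,Y)\in\Lambda$ with $|y-Y|\le\eta'$ and $|n|\le|q'|+|q''|$.
\end{lemma}

\begin{proof}
The errors $x_j\defeq|Q_j\xi-P_j|$ of the convergents $P_j/Q_j$ satisfy $1/(2Q_{j+1})<x_j<1/Q_{j+1}$; see \cite{Khinchin}.
Testing with the corresponding lattice vectors gives $D=O(M)$, and clearly $M\to0$.

Let $(q',\eta')$ attain $D$, and set $x\defeq\eta'/2\pi$.
For small $\eps$ there is $j$ with $1/(2Q_{j+1})\le x<1/(2Q_j)$.
If $(q',\eta')$ is proportional to the vector of the $j$th convergent, then $|q'|/x=Q_j/x_j$.
Otherwise their determinant gives $|q'|x_j+Q_jx\ge1$, so that $|q'|x_j>1/2>Q_jx$.
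In both cases $|q'|/x\ge Q_jQ_{j+1}$.
Together with $x\ge1/(2Q_{j+1})$, this gives $M=O(D)$.

By minimality, $(q',\eta')$ is primitive.
Complete it to a basis, and reduce the second vector so that $0<\eta''<\eta'$; no nonzero vector has height zero.
The determinant gives $|q''|\le|q'|+2\pi/\eta'$.
Now $\eps\le\eps|q'|\le D\eta'$ and $\eps/\eta'\le D/|q'|$, and both bounds are $o(D)$.
The integers $q',q''$ generate $\Z$, so one is odd.
For the last assertion, expand $(0,y)$ in the basis and round the coefficients.
\end{proof}

\section{Uniform Estimate of the Excess}\label{sec:uniform}
\begin{theorem}\label{thm:uniform}
Let $J/I_{\rm s}$ be irrational.
\begin{enumerate}[\rm(i)]
\item There are $C,\eps_0>0$, depending only on $J/I_{\rm s}$, such that $\Delta_\eps(g)\le CM(\eps)$ for all $g$ and all $\eps<\eps_0$.
\item For each fixed unbalanced $g$, we have $\Delta_\eps(g)=O(\eps)=o(M(\eps))$.
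\end{enumerate}
\end{theorem}

\begin{proof}
(i) We begin with pure translations.
Make drives of signed lengths $a_0,\dots,a_3$ at $\beta=0,\pi,2\pi,3\pi$, and turn back to $\beta=0$.
This is a loop with holonomy $(I,z)$ provided that
\[
 \sum a_n=0,\qquad\sum(-1)^na_n=0,\qquad\sum e^{i\pi\mu n}a_n=z.
\]
Since $1,-1,e^{\pm i\pi\mu}$ are distinct, this real linear system is invertible by Vandermonde's formula.
Hence
\begin{equation}\label{eq:translation}
 \ell_\eps(I,z)\le C(|z|+\eps).
\end{equation}

Next we claim that, for any geodesic \eqref{eq:geodesic} and any $\alpha\in\R$,
\begin{equation}\label{eq:arc}
 \ell_\eps\bigl(W_*(T),Te^{i\alpha}\bigr)\le T+CD
 \qquad\text{if } 0\le T\le2\pi\text{ and }|\kappa|T\le2\pi.
\end{equation}
Take $|b_0|\le\pi$ and set $y\defeq\mu b_*-\alpha$.
A step function $(n,Y)\colon[0,T]\to\Lambda$ defines a path by $\dot s=(-1)^n$ and $\beta=b_*+\pi n$, with turns inserted at the jumps and at both ends.
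By \eqref{eq:half-turn}, it ends at $W=W_*(T)$ and $z=e^{i\alpha}\int e^{i\delta}dt$, where $\delta\defeq y-Y$.
Its length is at most $T+C\eps(1+|n(0)|+\Var n)$, where $\Var$ denotes total variation.

Start from the lattice point that Lemma~\ref{lem:lattice} gives for $y(0)$, and add $\pm(q',\eta')$ whenever $y$ has changed by $\pm\eta'$.
Then $|\delta|\le2\eta'$, and there are at most $2\pi/\eta'$ jumps.
Add $(q^\circ,\eta^\circ)$ on $(t_1,T]$, choosing $t_1$ by continuity so that $\int(-1)^ndt=0$.
The path is now a loop, and $|\delta|\le3\eta'$.
Finally, add $4(q',\eta')$ on $[0,t_2]$ and subtract it on $(t_2,T]$, which preserves the parity of $n$.
The integral $\int\sin\delta\,dt$ changes sign as $t_2$ runs from $0$ to $T$, so we may make it vanish.
The resulting loop has length at most $T+CD$, and $z=Te^{i\alpha}+O(\eta'^2)$.
Correcting $z$ by \eqref{eq:translation} proves \eqref{eq:arc}.

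If $|z|\le d(W)$, split a minimizer to $W$ into halves, and write $z$ as a sum of two vectors of length $d(W)/2$.
If $d(W)<|z|\le2\pi$, follow a minimizer to $W$ by a geodesic with $\kappa=0$ and its reverse, each of length $(|z|-d(W))/2$, and take $\alpha=\arg z$ on all three arcs.
In both cases \eqref{eq:arc} gives $\ell_\eps(g)\le m(g)+CD$.

If $|z|>2\pi$, first drive the distance $(|z|-2\pi)/2$ forward at $\mu\beta=\arg z$, and the same distance backward at $\mu\beta=\arg z+\pi$.
This gives a loop of length $|z|-2\pi+O(\eps)$.
The remaining holonomy has $m=2\pi$, because $d\le2\pi$, and is covered by the previous cases.

(ii) It suffices to find one loop with holonomy $g$ and $\int|\dot s|\,dt=m(g)$.
We use two standard facts about the set reached from a point by finitely many forward arcs of a family of smooth vector fields~\cite[Chapter~8]{AS}.
Its closure is unchanged when the family is convexified.
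If the family is bracket generating, the set contains the interior of its closure.

If $|z|<d(W)$, let $b_*$ belong to a minimizer to $W$, and consider the fields
\[
 (\dot t,\dot s,\dot z)=\bigl(1,\,(-1)^n,\,(-1)^ne^{i\mu(b_*(t)+\pi n)}\bigr),\qquad n\in\Z.
\]
By irrationality, their values are dense in $\{1\}\times\{\pm1\}\times\mathbb S^1$.
So they span the tangent space, and the closure of the set reached from the origin contains $\{|s|\le t,\ |z|\le t\}$.
The interior point $(d(W),0,z)$ is therefore reached.
Inserting turns and using \eqref{eq:half-turn} gives the required loop.

If $|z|>d(W)$, set $\beta_n\defeq(\arg z+\pi n)/\mu$ and use instead
\[
 (\dot t,\dot s,\dot W)=\bigl(1,\,(-1)^n,\,(-1)^nX_{\beta_n}(W)\bigr),\qquad n\in\Z.
\]
Each corresponding drive moves the center toward its target at unit speed.
The same density property shows that the family is bracket generating, and that the closure of the set reached from $(0,0,I)$ contains $\{|s|\le t,\ d(W)\le t\}$.
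Hence $(|z|,0,W)$ is reached.
\end{proof}

\section{Exact Asymptotics for Balanced Holonomies}\label{sec:exact}
\subsection{The Asymptotic Formula}
The loops above stand still while turning, and they place all the misalignment on the floor.
The exact answer requires improving on both features.
For $\tau\in[0,1]$ and $(\alpha,\gamma)\in\T^2\defeq(\R/2\pi\Z)^2$, define
\[
 F_\tau(\alpha,\gamma)\defeq\tau\cos\alpha+(1-\tau)\cos\gamma,\qquad
 \sigma(\tau)\defeq\mean{\sqrt{1-F_\tau^2}},\qquad
 \chi(\tau)\defeq\frac{\tau(1-\tau)}{2(1-\tau+\mu^2\tau)},
\]
where $\mean{\,\cdot\,}$ is the mean over $\T^2$.
The weight $\tau$ is a multiplier that divides the effort between translation and rotation.
The functions $\sigma$ and $\chi$ will be the costs of turning and of misalignment.

\begin{theorem}\label{thm:exact}
Let $g$ be regular and balanced, and let its minimizer \eqref{eq:geodesic} have length $L$ and parameter $\kappa$.
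Set $k\defeq\mu|\kappa|$.
If $J/I_{\rm s}$ is rational, then $\lim_{\eps\to0}\Delta_\eps(g)>0$.
If it is irrational, then
\[
 \Delta_\eps(g)=(1+o(1))\,L\,E(\eps),
\]
where
\begin{equation}\label{eq:E}
 E(\eps)\defeq\max_{\substack{0\le\tau\le1\\-1\le\nu\le1}}\ \inf_{(q,\eta)\in\Lambda_+}
 \left(\pi k\eps\,\sigma(\tau)\,\frac{|q|+\nu q}{\eta}+\chi(\tau)\,\frac{\eta^2}{12}\right)\asymp M(\eps).
\end{equation}
\end{theorem}

The rest of this section proves the theorem; constants may now depend on $g$.
The symmetry $\beta\mapsto-\beta$ allows us to assume $\kappa>0$.
We write $g=(W_*(L),Le^{i\alpha_0})$ and $y_*(t)\defeq\mu b_*(t)-\alpha_0$, so that $\dot y_*=k$.

\subsection{Duality and Averaging}
An elementary minimization gives
\begin{equation}\label{eq:chi}
 \chi(\tau)=\min\bigl\{\tfrac12(\tau\alpha^2+(1-\tau)\gamma^2)\bigm|\alpha-\mu\gamma=1\bigr\},
\end{equation}
attained at $(\alpha_\tau,\gamma_\tau)\defeq(1-\tau,-\mu\tau)/(1-\tau+\mu^2\tau)$.
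Thus $\chi$ is concave and $\chi'=(\alpha_\tau^2-\gamma_\tau^2)/2$.
It follows that $\chi$ has its only maximum at $1/(1+\mu)$, and that
\begin{equation}\label{eq:chi-split}
 \alpha_\tau^2/2=\chi+(1-\tau)\chi',\qquad\gamma_\tau^2/2=\chi-\tau\chi'.
\end{equation}

The function $\sigma$ is continuous, concave, and symmetric about $1/2$, and so $\sigma\ge\sigma(0)=2/\pi$.
Let $\mathcal Z\defeq\{(0,0),(\pi,\pi)\}\subset\T^2$.
For $\tau$ in a compact subset of $(0,1)$, there is $c>0$ with
\begin{equation}\label{eq:wells}
 1-|F_\tau|\ge c\,\operatorname{dist}(\,\cdot\,,\mathcal Z)^2 .
\end{equation}
Hence the functions $U_\tau\defeq F_\tau/\sqrt{1-F_\tau^2}$ have a common integrable majorant there.
Differentiating under the integral gives $\sigma'=-\mean{U_\tau(\cos\alpha-\cos\gamma)}$.
Since $\sqrt{1+U_\tau^2}-U_\tau F_\tau=\sqrt{1-F_\tau^2}$, we obtain
\begin{equation}\label{eq:sigma-split}
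 \mean{\sqrt{1+U_\tau^2}-U_\tau\cos\alpha}=\sigma+(1-\tau)\sigma',\qquad
 \mean{\sqrt{1+U_\tau^2}-U_\tau\cos\gamma}=\sigma-\tau\sigma'.
\end{equation}

For a finitely supported probability measure $P$ on $\Lambda_+$, set
\[
 S(P)\defeq\pi k\left(\int\frac{|q|}\eta\,dP+\left|\int\frac q\eta\,dP\right|\right),\qquad
 V(P)\defeq\int\frac{\eta^2}{12}\,dP .
\]
The minimax theorem~\cite{Fan} permits exchanging an infimum over a convex set with a maximum over a compact interval, if the function is convex in the first variable and continuous and concave in the second.
Applying it first to $\nu$ and then to $\tau$ yields
\begin{equation}\label{eq:primal}
 E=\inf_P\max_{0\le\tau\le1}\bigl(\eps\sigma(\tau)S(P)+\chi(\tau)V(P)\bigr).
\end{equation}
Taking $(\tau,\nu)=(1/2,0)$ in \eqref{eq:E} gives $D=O(E)$, and taking $(q,\eta)=(q',\eta')$ gives $E=O(D)$.
So for irrational $\xi$ we have $E\asymp M$ and $\eps=o(E)$.

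We also need the following form of equidistribution.

\begin{lemma}\label{lem:average}
Let $\mu$ be irrational, and consider finite families of intervals $I_j$ whose mean length tends to infinity.
Then
\[
 \sum_j\int_{I_j}f(\mu\beta-\alpha_0,\beta-b_j)\,d\beta=(\mean f+o(1))\sum_j|I_j|,
\]
uniformly in the constants $b_j$ and in $f$ in a compact subset of $C(\T^2)$.
\end{lemma}

\begin{proof}
For a nontrivial character of $\T^2$, each integral is bounded independently of $I_j$ and $b_j$.
The claim follows by uniform approximation with trigonometric polynomials.
\end{proof}

\subsection{Lower Bound}
Consider a sequence $\eps\to0$ and loops with holonomy $g$ and lengths $L+\Delta$, where $\Delta\to0$.
Here $\Delta>0$, because $\beta$ cannot be constant.
We will show that $\xi$ is irrational and that $\Delta\ge(1-o(1))LE$.
This proves the rational case of the theorem.
It also proves the lower bound in the irrational case, since then $E\to0$.

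\smallskip\noindent\textit{Step 1: Calibration.}
We use the following property of complete contact sub-Riemannian manifolds~\cite[Chapters~8 and~11]{ABB}.
An interior point of a minimizer is joined to the initial point by no other minimizer.
Near it, the distance from the initial point is smooth, with a unit horizontal gradient that extends the velocity of the minimizer.

Shifting time in \eqref{eq:geodesic} amounts to a left translation and a conjugation by a rotation about $\be_3$, and both are isometries.
By regularity, $W_*$ is therefore minimizing on $[-t_-,L+t_-]$ for some $t_->0$.
Let $f$ be the distance from $W_*(-t_-)$.
On a simply connected neighborhood of $W_*([0,L])$, its horizontal gradient is $X_{B(W)}(W)$, where $B$ is a smooth real function with $B(W_*(t))=b_*(t)$.

Parametrize each loop by the length \eqref{eq:length}.
Then $W(t)$ has speed at most one.
By the Arzel\`a--Ascoli theorem and uniqueness of the minimizer, $W-W_*\to0$ uniformly.
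So we may define
\[
 b(t)\defeq B(W(t)),\qquad y(t)\defeq\mu b(t)-\alpha_0,\qquad \zeta(t)\defeq(\mu\beta-\alpha_0,\ \beta-b)\in\T^2.
\]
The functions $y$ are uniformly Lipschitz, and $y-y_*\to0$ uniformly.
Each runs from the left to the right endpoint of $\mathcal I\defeq[y_*(0),y_*(L)]$.

Both $\operatorname{Re}(ze^{-i\alpha_0})$ and $f(W)$ increase by $L$ along the loop.
Their derivatives are $\dot s\cos(\mu\beta-\alpha_0)$ and $\dot s\cos(\beta-b)$.
Thus, for every $\tau$,
\begin{equation}\label{eq:calibration}
 \Delta=\int\bigl(1-\dot sF_\tau(\zeta)\bigr)dt,
 \qquad
 1-\dot sF_\tau\ge\max\Bigl\{1-|F_\tau|,\ \eps|\dot\beta|\sqrt{1-F_\tau^2}\Bigr\}.
\end{equation}
The inequality follows from $\dot s^2+\eps^2\dot\beta^2=1$ and the Cauchy--Schwarz inequality.

Call $t$ \textit{good} if $\zeta(t)$ is within $\Delta^{1/8}$ of $\mathcal Z$, and \textit{bad} otherwise.
By \eqref{eq:wells} and \eqref{eq:calibration} with $\tau=1/2$, the bad times have measure $O(\Delta^{3/4})$.
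At a good time there is an integer $n$ with
\[
 \beta-b=\gamma+\pi n,\qquad\mu\beta-\alpha_0\equiv\alpha+\pi n\pmod{2\pi},\qquad|\alpha|,|\gamma|\le\Delta^{1/8}.
\]
Then $\alpha-\mu\gamma=y-Y$ with $(n,Y)\in\Lambda$.
We call $(n,Y)$ the \textit{site} at time $t$.
Every point of $\mathcal I$ is thus within $o(1)$ of the height of a site.
For rational $\xi$ the heights form a discrete set, so $\xi$ must be irrational.

Set $A\defeq\int_{\rm good}(y-Y)^2dt$.
By \eqref{eq:chi}, uniformly in $\tau$,
\begin{equation}\label{eq:good}
 \int_{\rm good}\bigl(1-|F_\tau(\zeta)|\bigr)dt\ge(1-o(1))\chi(\tau)A .
\end{equation}
In particular, $A=O(\Delta)$.
Moreover, $\dot y=\pm\mu\dot s\,(X_{b+\gamma}B)(W)$ at almost every good time, and $(X_{b_*}B)(W_*)=\kappa$.
Hence $|\dot y|\le k+o(1)$ at these times.

\smallskip\noindent\textit{Step 2: An increasing sequence of sites.}
For a level $v\in\mathcal I$, let $t(v)$ be the first time at which $y=v$.
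This is increasing in $v$.
Call $v$ good if $t(v)$ is good.
The other levels have measure $O(\Delta^{3/4})$, and the area formula gives
\[
 \int_{\text{good levels}}\bigl(v-Y(t(v))\bigr)^2dv\le kA+o(\Delta).
\]
Let $\Psi(x)\defeq\min\{x^2,\Delta^{1/2}\}$, which has Lipschitz constant $2\Delta^{1/4}$.
Divide $\mathcal I$ into finitely many cells of length at most $\Delta$.
In each cell containing good levels, choose one that minimizes $\Psi(v-Y(t(v)))$ to within $\Delta^2$, and assign its site to the cell.
Merge the remaining cells with neighboring assigned cells.
We obtain a step function $\bar Y$ on $\mathcal I$ whose values are the heights of sites visited in chronological order.
Both the discretization and the bad levels contribute $O(\Delta^{5/4})$, so
\begin{equation}\label{eq:step}
 \int_{\mathcal I}\Psi(v-\bar Y(v))\,dv\le kA+o(\Delta).
\end{equation}

Suppose that $\bar Y$ passes from $Y$ to $Y'\le Y$ at $v_0$.
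If $v_0\le(Y+Y')/2$, replace $Y$ by $Y'$ on the left piece.
Otherwise replace $Y'$ by $Y$ on the right piece.
This removes a piece and does not increase $|v-\bar Y(v)|$ anywhere.
We may therefore assume that the successive values of $\bar Y$ are strictly increasing.

An open subinterval of $\mathcal I$ of length $l\le2\Delta^{1/4}$ that contains no value of $\bar Y$ contributes at least $l^3/12$ to \eqref{eq:step}.
As the right-hand side is $O(\Delta)$, every subinterval free of such values has length $O(\Delta^{1/3})$.
Keep the sites with heights in $\mathcal I$, say $(n_j,Y_j)$ at times $t_0<\dots<t_N$.
Their successive differences $(q_j,\eta_j)\in\Lambda_+$ satisfy
\[
 \max\eta_j=o(1),\qquad H\defeq\sum\eta_j=kL-o(1),\qquad\sum\eta_j^3/12\le kA+o(\Delta).
\]
Let $P$ be the sum of the point masses $\eta_j/H$ at $(q_j,\eta_j)$.
Then
\begin{equation}\label{eq:SV}
 A\ge(1-o(1))LV(P)-o(\Delta),\qquad
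 \pi\Bigl(\sum|q_j|+\Bigl|\sum q_j\Bigr|\Bigr)=(1-o(1))LS(P).
\end{equation}

\smallskip\noindent\textit{Step 3: The cost of turning.}
Since $y_*(t_j)=Y_j+o(1)$ and $k>0$, the times $t_j$ divide $[0,L+\Delta]$ into $N+2$ intervals of length $o(1)$.
On each of them, $b$ is constant up to $o(1)$.
Because $\beta$ vanishes at both ends of the loop, the absolute increments of $\beta$ over these intervals add up to at least
\[
 \pi\Bigl(|n_0|+\sum|q_j|+|n_N|\Bigr)-O(N+2)\ge(1-o(1))LS(P).
\]
Here we used $\min|q_j|\to\infty$, which also shows that the mean absolute increment tends to infinity.

Let $G\defeq\sqrt{1-F_\tau^2}$.
At good times $G(\zeta)\le C\Delta^{1/8}$, so
\[
 \int_{\rm bad}|\dot\beta|\,G(\zeta)\,dt\ge\int|\dot\beta|\,\bigl(G(\zeta)-C\Delta^{1/8}\bigr)_+dt .
\]
On each of the $N+2$ intervals, freeze $b$ at the price of subtracting a further $o(1)$ inside the positive part.
The resulting integral is at least the integral with respect to $\beta$ between its endpoint values.
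Lemma~\ref{lem:average} now gives, uniformly in $\tau$,
\[
 \int_{\rm bad}|\dot\beta|\,G(\zeta)\,dt\ge(1-o(1))\sigma(\tau)LS(P).
\]
Use the first bound in \eqref{eq:calibration} at good times and the second at bad times.
With \eqref{eq:good} and \eqref{eq:SV}, we obtain
\[
 \Delta\ge(1-o(1))L\bigl(\eps\sigma(\tau)S(P)+\chi(\tau)V(P)\bigr)-o(\Delta).
\]
The measure $P$ does not depend on $\tau$.
Maximizing over $\tau$ and using \eqref{eq:primal} gives $\Delta\ge(1-o(1))LE$.

\subsection{Upper Bound}
Let $\xi$ be irrational.
We choose a sequence of sites, join them efficiently, and then correct the endpoint.

\smallskip\noindent\textit{Step 1: The sites.}
For a step function $(n,Y)\colon[0,L]\to\Lambda$, write
\[
 \delta\defeq y_*-Y,\quad
 \tilde S\defeq\pi\bigl(|n(0)|+\Var n+|n(L)|\bigr),\quad
 \tilde V\defeq\int_0^L\delta^2dt,\quad
 \Phi(\tau)\defeq\eps\sigma(\tau)\tilde S+\chi(\tau)\tilde V.
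\]
We construct one whose jumps lie in $\Lambda_+$ and have heights $O(E^{1/3})$, and such that
\begin{equation}\label{eq:sites}
\begin{gathered}
 \int_0^L(-1)^ndt=0,\qquad \max\Phi\le(1+o(1))LE,\\
 \sup|\delta|=O(E^{1/3}),\qquad\sup_t\Bigl|\int_0^t\delta\Bigr|=O(E^{2/3}).
\end{gathered}
\end{equation}

Choose $P$ that attains \eqref{eq:primal} up to a factor $1+o(1)$.
Only three moments of $P$ matter, so by Carath\'eodory's theorem we may assume that it has at most four atoms.
Set $H\defeq kL-\eta^\circ$.
Form a list in which an atom $(q,\eta)$ of mass $p$ occurs $\lfloor Hp/\eta\rfloor$ times.
Since $p\eta^2=O(E)$, we have $\min\{\eta,Hp\}=O(E^{1/3})$.
Thus every listed height is $O(E^{1/3})$, and their sum is $H-O(E^{1/3})$.

Start at the site that Lemma~\ref{lem:lattice} gives for $y_*(0)$, and add the listed vectors one after another.
Then add copies of $(q',\eta')$ until the height exceeds $y_*(0)+H$.
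There are $O(E^{1/3}/\eta')$ copies, so they contribute $o(E)$ to both $\eps\sum|q|$ and $\sum\eta^3$.
At time $t\in[0,H/k]$, use the site whose height is nearest to $y_*(t)$.
While $y_*$ crosses a gap $\eta$ between successive heights, $\int\delta\,dt=0$ and $\int\delta^2dt=\eta^3/(12k)$.
This gives the two bounds on $\delta$ in \eqref{eq:sites}, and $\tilde V\le LV(P)+o(E)$.
The quantity $\sum|q|+|\sum q|$ is twice the larger of the sums of the positive and negative parts, so rounding the multiplicities down does not increase it.
Hence $\eps\tilde S\le\eps LS(P)+o(E)$.

Finally, choose a time at which $\int_0^t(-1)^n$ equals half its final value, and insert there an interval of duration $\eta^\circ/k$.
Keep the current site on its first half, and add $(q^\circ,\eta^\circ)$ on its second half and to all later sites.
The old values of $\delta$ are unchanged, and now $\int_0^L(-1)^ndt=0$.
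The insertion changes $\eps\tilde S$ and $\tilde V$ by $o(E)$, and the primitive of $\delta$ by $O(E^{5/6})$.
This proves \eqref{eq:sites}.
In particular, $\eps\tilde S$ and $\tilde V$ are $O(E)$.

\smallskip\noindent\textit{Step 2: The path.}
Let $\tau$ maximize $\Phi$.
Since $\tilde V>0$, the monotonicity of $\sigma$ and $\chi$ on either side of their maxima gives $\tau\in[1/2,1/(1+\mu)]$.
Therefore $\Phi'(\tau)=0$.

Fix $\theta>0$.
Truncate $U_\tau$ symmetrically at a level so high that the two means in \eqref{eq:sigma-split} change by at most $\theta$, for every $\tau$ in this interval.
The truncations $\bar U_\tau$ form a compact subset of $C(\T^2)$.
They have mean zero, since translation by $(\pi,\pi)$ changes their sign.
We write $\approx$ for equality up to $C\theta E+o(E)$ with $C$ independent of $\theta$.
Other implicit constants may depend on $\theta$.

Between the jumps of $n$, move according to
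\[
 \dot s=(-1)^n,\qquad\beta=b_*(t)+\gamma_\tau\delta(t)+\pi n .
\]
We call these pieces \textit{runs}.
Their total length is $L+O(\eps)$, and by \eqref{eq:half-turn} they satisfy
\begin{equation}\label{eq:runs}
 e^{i(\mu\beta-\alpha_0)}ds=e^{i\alpha_\tau\delta}dt,\qquad e^{i(\beta-b_*)}ds=e^{i\gamma_\tau\delta}dt.
\end{equation}
Join the runs to one another, and to $\beta=0$ at both ends, by \textit{sweeps}.
During a sweep, $t$ is frozen, $\beta$ is monotone, and
\[
 ds=\eps\,\bar U_\tau\bigl(\mu\beta-\alpha_0,\ \beta-b_*(t)\bigr)\,|d\beta| .
\]
All jumps have small heights, so the mean angle of a sweep tends to infinity, and the total angle is $(1+o(1))\tilde S$.
The sweeps contribute $O(E)$ to $\int|ds|$.
By Lemma~\ref{lem:average} and \eqref{eq:sites}, the final value of $s$ is $o(E)$.

Let $\ell$ be the length of this path.
Equations \eqref{eq:chi-split}, \eqref{eq:sigma-split}, and \eqref{eq:runs}, together with Lemma~\ref{lem:average}, give
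\begin{align*}
 \ell-\int\cos(\mu\beta-\alpha_0)\,ds&\approx\Phi(\tau)+(1-\tau)\Phi'(\tau)=\Phi(\tau),\\
 \ell-\int\cos(\beta-b_*)\,ds&\approx\Phi(\tau)-\tau\Phi'(\tau)=\Phi(\tau).
\end{align*}
So our choice of $\tau$ makes the losses in translation and rotation equal.
Now multiply $\dot s$ on the runs by $1+(L+\Phi(\tau)-\ell)/L=1+O(E)$.
The length and both integrals change by $L+\Phi(\tau)-\ell+o(E)$.
The new path has length $L+\Phi(\tau)+o(E)$ and satisfies
\begin{equation}\label{eq:longitudinal}
 \int ds\approx0,\qquad\int\cos(\mu\beta-\alpha_0)\,ds\approx L,\qquad\int\cos(\beta-b_*)\,ds\approx L.
\end{equation}

\smallskip\noindent\textit{Step 3: The endpoint.}
With $\ba$ as in \eqref{eq:geodesic}, set
\[
 \mathbf T(t)\defeq\exp(t\hat\ba)\be(b_0),\qquad\mathbf N(t)\defeq\exp(t\hat\ba)\be(b_0+\pi/2).
\]
Then $\ba\cdot\mathbf T=1$, and $\mathbf N$ rotates uniformly in $\ba^\perp$.
Along the path, $K\defeq WW_*(t)^{-1}$ satisfies $dK=K\,d\hat\bv$, where $\bv$ starts at zero and
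\[
 d\bv=\mathbf T\,\bigl(\cos(\beta-b_*)\,ds-dt\bigr)+\mathbf N\sin(\beta-b_*)\,ds .
\]
By \eqref{eq:sites}, \eqref{eq:runs}, and an integration by parts, $\Var\bv=O(E^{1/2})$ and $\sup|\bv|=O(E^{2/3})$.
Another integration by parts gives $\sup|K-I|=O(\sup|\bv|)$.
Consequently
\begin{equation}\label{eq:K}
 K=I+\hat\bv+\int(K-I)\,d\hat\bv=I+\hat\bv+o(E).
\end{equation}
Measure the endpoint error by $(s,\ ze^{-i\alpha_0}-L,\ \log K)\in\R\times\C\times\R^3$.
It is $O(E^{2/3})$.
We call its three components $s$, $\operatorname{Re}(ze^{-i\alpha_0})-L$, and $\ba\cdot\log K$ \textit{longitudinal}.
By \eqref{eq:longitudinal} and \eqref{eq:K}, they are $\approx0$.

We remove the error with six parameters $\mathbf c=(c_0,\mathbf c_1,l_1,l_2,l_3)\in\R\times\ba^\perp\times\R^3$, where $|\mathbf c|\le E^{3/5}$.
First add $\psi(t)\defeq c_0+\mathbf c_1\cdot\mathbf N(t)$ to $\beta$, leaving $s$ unchanged and inserting turns at the ends.
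This changes the length by $O(\eps)$.
We still have $\Var\bv=O(E^{1/2})$, and now $\sup|\bv|=O(E^{3/5})$, so \eqref{eq:K} remains valid.
Up to $o(E)$, the endpoint error changes by
\[
 \Bigl(0,\ i\int_0^L\psi\,dt,\ \int_0^L\psi\,\mathbf N\,dt\Bigr).
\]
This is an isomorphism from $\R\times\ba^\perp$ onto the subspace where the longitudinal components vanish.
Indeed, its matrix is the Gram matrix of $1$, $\cos(|\ba|t)$, and $\sin(|\ba|t)$ on $[0,L]$.

Then append drives of signed lengths $l_1,l_2,l_3$ at fixed angles $\beta_1,\beta_2,\beta_3$, and turn back to $\beta=0$.
Their first-order effect on the longitudinal components is
\[
 \sum_{j=1}^3l_j\bigl(1,\ \cos(\mu\beta_j-\alpha_0),\ \cos(\beta_j-b_*(L))\bigr).
\]
The three functions of $\beta_j$ appearing here are linearly independent, so we may choose the angles to make this map invertible.
The higher-order terms are $O(E^{6/5})$.

The endpoint error is thus a continuous function of the form $\mathcal R(\mathbf c)=\mathcal R(0)+\mathcal L\mathbf c+o(E)$, uniformly on the ball $|\mathbf c|\le E^{3/5}$.
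The linear map $\mathcal L$ is block triangular, invertible, and independent of $\eps$ and $\theta$.
For small $\eps$, the map $\mathbf c\mapsto\mathbf c-\mathcal L^{-1}\mathcal R(\mathbf c)$ sends the ball into itself.
Brouwer's theorem gives a zero of $\mathcal R$, and the longitudinal equations give $l_j\approx0$ there.
We have obtained a loop with holonomy exactly $g$ and length at most $L+LE+C\theta E+o(E)$.
Since $\theta$ is arbitrary, Theorem~\ref{thm:exact} follows. \qed

\begin{remark}
The identity in \eqref{eq:calibration} is a convex combination of two Weierstrass excess formulas.
The bound on the cost of a sweep follows the familiar argument of Modica and Mortola for transition layers~\cite{MM}.
Sawtooth patterns selected by a competition between transition costs and a quadratic error occur in the work of M\"uller~\cite{Muller}.
Here the possible transitions form a lattice with dense heights, and the pattern must also select the lattice vectors.
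The multiplier $\nu$ in \eqref{eq:E} accounts for the requirement that all half turns be undone by the end of the loop.
\end{remark}

\section{Arithmetic of the Inertia Ratio}\label{sec:arithmetic}
The irrationality exponent of $\xi$ is $\iota=1+\limsup_j\log Q_{j+1}/\log Q_j$, and $\xi$ is \textit{badly approximable} if $Q_{j+1}/Q_j$ is bounded.
Both notions are invariant under fractional linear maps with rational coefficients, as is being a quadratic irrational.
They are therefore the same for $\xi$ and for $J/I_{\rm s}$.

\begin{theorem}\label{thm:arithmetic}
The worst-case excess $\Delta_\eps=\sup_g\Delta_\eps(g)$ tends to zero if and only if $J/I_{\rm s}$ is irrational.
In that case $\Delta_\eps\asymp M(\eps)$, and the following hold.
\begin{enumerate}[\rm(i)]
\item The lower and upper exponents of $\Delta_\eps$ are given by \eqref{eq:exponents}, with the values $0$ and $2/3$ if $\iota=\infty$.
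\item Each of the estimates $\Delta_\eps=O(\sqrt\eps)$ and $\sqrt\eps=O(\Delta_\eps)$ holds if and only if $J/I_{\rm s}$ is badly approximable.
No ratio has $\Delta_\eps=o(\sqrt\eps)$.
\item If $J/I_{\rm s}$ is a quadratic irrational and $g$ is regular and balanced, then
\[
 \Delta_\eps(g)=\sqrt\eps\,\bigl(\Pi_g(\log\eps)+o(1)\bigr)
\]
for a positive continuous periodic function $\Pi_g$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first assertions combine Theorems~\ref{thm:uniform} and~\ref{thm:exact}.
Replacing the sum in \eqref{eq:M} by the larger of its two terms gives a function $\tilde M\asymp M$.
Set $\eps_j\defeq Q_{j-1}^{-1}Q_j^{-3}$ and $\eps_j'\defeq Q_j^{-3}Q_{j+1}^{-1}$, so that $\eps_{j+1}<\eps_j'<\eps_j$.
One term increases with $j$ and the other decreases, and hence
\[
 \tilde M(\eps)=
 \begin{cases}
  Q_j^{-2}&\eps_j'\le\eps\le\eps_j,\\
  \eps\,Q_jQ_{j+1}&\eps_{j+1}\le\eps\le\eps_j'.
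 \end{cases}
\]
Both $\log\tilde M/\log\eps$ and $\tilde M/\sqrt\eps$ are monotone on each of these intervals.
Their values at the endpoints are
\[
 \begin{array}{c|cc}
  &\log\tilde M/\log\eps&\tilde M/\sqrt\eps\\[2pt]\hline
  \rule{0pt}{14pt}\eps_j&2/(3+\log Q_{j-1}/\log Q_j)&\sqrt{Q_{j-1}/Q_j}\\[4pt]
  \eps_j'&2/(3+\log Q_{j+1}/\log Q_j)&\sqrt{Q_{j+1}/Q_j}
 \end{array}
\]
This proves (i) and (ii).

For (iii), let $\bar\xi$ be the conjugate of $\xi$, and define $E^*$ by \eqref{eq:E} with $\Lambda$ replaced by
\[
 \Lambda^*\defeq\left\{\left(\frac{q\bar\xi+p}{\bar\xi-\xi},\ 2\pi(q\xi+p)\right)\Bigm|q,p\in\Z\right\}.
\]
This replacement preserves heights and adds a constant to $q/\eta$.
Therefore $E^*=E+O(\eps)$.
By Pell's equation, there is a unit $u>1$ of norm one in $\mathbb Q(\xi)$ that preserves $\Z\xi+\Z$.
So $(q,\eta)\mapsto(uq,\eta/u)$ preserves $\Lambda^*$, and $E^*(u^{-4}\eps)=u^{-2}E^*(\eps)$.
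Also, $E^*(\eps)\le E^*(\lambda\eps)\le\lambda E^*(\eps)$ for $\lambda\ge1$, so $E^*$ is continuous.
Thus $LE^*(\eps)/\sqrt\eps$ is a continuous function of $\log\eps$ with period $4\log u$.
It is positive because $E^*=(1+o(1))E$.
\end{proof}

\begin{example}
The value $J/I_{\rm s}=5$ used in the examples of \cite{Ohsawa} leaves a positive worst-case excess however narrow the track is.
For the golden ratio, $\Delta_\eps\asymp\sqrt\eps$.
Almost every ratio has $\iota=2$ and is not badly approximable.
Then $\Delta_\eps=\eps^{1/2+o(1)}$, while $\Delta_\eps/\sqrt\eps$ has lower limit $0$ and upper limit $\infty$.
For a Liouville ratio, $\Delta_\eps$ tends to zero but is not $O(\eps^a)$ for any $a>0$.
\end{example}

\begin{remark}
One consequence holds at every track width.
The system \eqref{eq:system} does not involve $\eps$, so $r\lim_{\eps\to0}\ell_\eps(g)$ is the infimum of the distance traveled by the center over all loops with holonomy $g$.
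This infimum equals $\max\{\|\mathbf x\|,\,r\,d(R)\}$ for all translations $\mathbf x$ and rotations $R$ if and only if $J/I_{\rm s}$ is irrational.
\end{remark}

\end{document}
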